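\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\emm}{\epsilon_{\mathrm{mm}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp Risk Bounds for Maximum Margin Classification\\ from the Gap-Tolerant VC Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual justification for maximizing the margin is that gap-tolerant
classifiers have small VC dimension.
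We determine, up to absolute constants, what this VC dimension implies about
the maximum margin classifier in a Hilbert space.
Let $\vc_\tau$ be the VC dimension of classifiers with gap $\tau$ on the
$\ell$ training points, let $\Delta$ be the observed margin, and let
$t_k=2^{2^k}$.
For every distribution, with no assumption on norms, moments or dimension, the
risk is $O((\Gamma+\ln(1/\delta))/\ell)$ with probability $1-\delta$, where
$$
\Gamma=\min_{K\ge0}\Big\{\vc_{\Delta/t_K}+\sum_{k\ge K}(\vc_{t_k\Delta}-1)\Big\}.
$$
We prove a matching lower bound for every profile $\tau\mapsto\vc_\tau$ of a
bounded set.
It follows that, for every kernel with feature vectors of norm at most $R$,
the maximum margin classifier is within a factor $O(\log\log(R/\Delta))$ of the
best possible learner, and that this factor cannot be improved.
The factor disappears whenever $\ln\vc_\tau$ is concave in $\ln(1/\tau)$.
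The known optimal bounds for balls and for finite-dimensional spaces are
special cases.
We also obtain the optimal rate for features with power law decay, and faster
rates for Diffusion Maps.
\end{abstract}

\section{Introduction}
\label{sxn:intro}

Mahoney and Narayanan~\cite{MN09} asked how many samples the maximum margin
classifier needs when neither the dimension nor the radius of the data is a
useful parameter.
Their examples were heavy-tailed features and spectral kernels, and their
method was to count the labelings that gap-tolerant classifiers produce on a
sample.
In this paper we find the sharp relation between the capacity of gap-tolerant
classifiers and the risk of the maximum margin classifier.

\subsection{Overview of the problem}

Let $X$ be a nonempty subset of a Hilbert space $\HH$, such as the image of a
feature map.
A finite subset of $X$ is \emph{$\tau$-shattered} if, for every labeling $y$ of
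it by $\pm1$, there are $w$ and $b$ with $\|w\|\le1$ and
$y(x)(\ip wx+b)\ge\tau$ at all of its points.
Let $\vc_\tau(X)\ge1$ be the largest size of such a subset.
This is the VC dimension of gap-tolerant classifiers on $X$, and we call
$\tau\mapsto\vc_\tau(X)$ the \emph{profile} of $X$.

Consider the distributions on $X\times\{\pm1\}$ that are separable with margin
$\Delta$.
Let $\emm(X,\Delta)$ be the least $\epsilon$ such that, for each of them, the
maximum margin classifier trained on $\ell$ samples has risk at most $\epsilon$
with probability at least $1-\delta$.
Let $\eopt(X,\Delta)$ be the infimum of the same quantity over all learning
rules.
Whenever we bound these quantities from below or compare them, we assume that
$2\le\vc_\Delta(X)<\infty$, that $\delta\le1/100$, and that $\ell$ is large
enough in terms of $X$, $\Delta$ and $\delta$.
It is known~\cite{EHKV89,ACSZ23} (see also~\cite{ALMW26}) that
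\begin{equation}
\label{eqn:opt}
\eopt(X,\Delta)=\Theta\Big(\frac{\vc_\Delta(X)+\ln(1/\delta)}{\ell}\Big).
\end{equation}
The rule used for the upper bound aggregates one-inclusion graph predictors and
does not output a hyperplane.

The maximum margin classifier is known to attain~(\ref{eqn:opt}) when
$X=\R^n$, by work of Bousquet, Hanneke, Moran and Zhivotovskiy~\cite{BHMZ20},
and when $X$ is a ball, by work of Hanneke and Kontorovich~\cite{HK21,HK26}.
The image of a feature map is usually far from both.
It has a few long directions and many short ones, so its dimension and its
radius both overestimate $\vc_\Delta(X)$.
We ask what happens on such sets.

\subsection{Summary of the main results}

Throughout, $t_k=2^{2^k}$, and
\begin{equation}
\label{eqn:gamma}
\Gamma_\Delta(X):=\min_{K\ge0}\Big\{\vc_{\Delta/t_K}(X)
   +\sum_{k\ge K}\big(\vc_{t_k\Delta}(X)-1\big)\Big\}.
\end{equation}
This quantity is nondecreasing in $X$ and nonincreasing in $\Delta$.
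The terms with $2t_k\Delta>\diam X$ vanish.
Unless stated otherwise, constants in $O(\cdot)$, $\Omega(\cdot)$ and
$\Theta(\cdot)$ are absolute.

The first result bounds the risk in terms of the training points alone.

\begin{theorem}[Risk; Upper bound]
\label{thm:upper}
There is an absolute constant $C$ such that, for every distribution on
$\HH\times\{\pm1\}$, every $\ell$ and every $\delta\in(0,1)$, the following
holds with probability at least $1-\delta$.
If the sample $(x_1,y_1),\dots,(x_\ell,y_\ell)$ contains both labels and is
linearly separable, with maximum margin $\hat\Delta$, then the risk of the
maximum margin classifier is at most
$$
C\,\frac{\Gamma_{\hat\Delta}(\{x_1,\dots,x_\ell\})+\ln(1/\delta)}{\ell}.
$$
In particular, $\emm(X,\Delta)=O((\Gamma_\Delta(X)+\ln(1/\delta))/\ell)$ for
all $X$, $\Delta$, $\ell$ and $\delta$.
\end{theorem}

The second result shows that no better bound can be deduced from the profile,
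whatever the profile is.

\begin{theorem}[Risk; Lower bound]
\label{thm:lower}
Let $X$ be bounded, with $\vc_\Delta(X)\ge2$.
By adding finitely many points to $X$, in a larger Hilbert space, one obtains a
set $X'$ with $\diam X'\le2\,\diam X$ and
$$
\vc_\tau(X)\le\vc_\tau(X')\le56\,\vc_\tau(X)\qquad\mbox{for all }\tau>0,
$$
for which
$$
\emm(X',\Delta)=\Theta\Big(\frac{\Gamma_\Delta(X)+\ln(1/\delta)}{\ell}\Big).
$$
\end{theorem}

Together these theorems determine how far from optimal the maximum margin
classifier can be.

\begin{corollary}[Arbitrary kernels]
\label{cor:loglog}
If $X$ lies in a ball of radius $R$ and $d=\vc_\Delta(X)$, then
$$
\frac{\emm(X,\Delta)}{\eopt(X,\Delta)}
   =O\Big(\ln\ln\Big(16+\frac{R^2}{d\Delta^2}\Big)\Big).
$$
For all $d\ge2$ and $R\ge\Delta\sqrt d$, the ratio has this order, at
$\delta=1/100$, on some set of radius $O(R)$ with $\vc_\Delta=\Theta(d)$.
\end{corollary}

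The loss requires an irregular profile.
The next statement covers profiles that grow like a power of $1/\tau$ or of
$\ln(1/\tau)$, with or without a cutoff at a finite dimension.

\begin{corollary}[Log-concave profiles]
\label{cor:concave}
Let $X$ be bounded.
Suppose that, for all $0<\tau\le\frac12\diam X$, $\vc_\tau(X)$ is within a
factor $A$ of $\exp F(\ln(1/\tau))$, where $F$ is concave and nondecreasing.
Then $\emm(X,\Delta)=O(A^2)\,\eopt(X,\Delta)$.
\end{corollary}

Finally we return to the two settings of~\cite{MN09}, where the rate obtained
was $\tilde O(1/(\Delta\sqrt\ell))$.

\begin{theorem}[Heavy-tailed data]
\label{thm:heavy}
Let $X=\{(x_i)_{i\le n}:|x_i|\le i^{-a}\}$, where $a>1/2$ and
$1\le n\le\infty$, and let $\Delta\le1$.
Then $\emm(X,\Delta)$ and $\eopt(X,\Delta)$ both have order
$(\min\{n,\Delta^{-1/a}\}+\ln(1/\delta))/\ell$, with constants depending only
on $a$.
\end{theorem}

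\begin{theorem}[Spectral kernels]
\label{thm:spectral}
Let the vertices of a graph be drawn from a distribution $\mu$ and embedded by
the Diffusion Map $v\mapsto(\lambda_i^\kappa f_i(v))_{i\ge1}$, where the
eigenfunctions $f_i$ have norm $1$ in $L_2(\mu)$.
Suppose that $\sum_{i>m}\lambda_i^{2\kappa}\le A(m+1)^{-\beta}$ for all
$m\ge0$, where $\beta\ge0$.
Fix $\Delta>0$ and $\delta\le1/2$.
With probability at least $1-\delta$, if the maximum margin is at least
$\Delta$, the risk is
$$
O\Big(\frac{(A\ell/\Delta^2)^{1/(2+\beta)}+\ln(1/\delta)}{\ell}\Big),
$$
with a constant depending only on $\beta$.
\end{theorem}

The eigenfunctions here may be arbitrarily localized.
The rate in~\cite{MN09} corresponds to $\beta=0$, up to polylogarithmic
factors.

\subsection{Summary of the main technical contribution}

As in~\cite{HK26}, the $q$th moment of the risk is governed by the number of
ways to hold out $q$ of $\ell+q$ points so that the classifier trained on the
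rest errs on all $q$.
We show that this number is at most $e^{O(\Gamma+q)}$.
To each such set we attach an event of probability $e^{-O(\Gamma+q)}$,
concerning a random subset of the points, and we show that these events are
disjoint.

The events come from a thinning theorem, Theorem~\ref{thm:thin}.
It says that, with probability $e^{-O(\Gamma)}$, a random subset of the support
vectors carries only a small share of the large values of every linear
functional.
The support vectors are weighted by their Lagrange multipliers.
After normalization, all multipliers between $s^{-7}$ and $s^{-6}$ can be
handled together, at a cost of order $\vc_{s\Delta}$.
This is the source of the doubly exponential scales in~(\ref{eqn:gamma}).

\subsection{Outline of the paper}

Section~\ref{sxn:background} relates the profile to approximation by subspaces.
Sections~\ref{sxn:upper} and~\ref{sxn:lower} prove Theorems~\ref{thm:upper}
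and~\ref{thm:lower}.
Section~\ref{sxn:apps} derives the remaining results.
Section~\ref{sxn:discussion} discusses related work, and
Section~\ref{sxn:conclusion} concludes.

\section{Background and preliminaries}
\label{sxn:background}

Hilbert spaces are real and separable, and samples are i.i.d.
The \emph{risk} of $(w,b)$ is the probability that $y(\ip wx+b)\le0$.
On a separable sample with both labels, the \emph{maximum margin classifier} is
the unique $(w,b)$ that minimizes $\|w\|$ subject to $y_j(\ip w{x_j}+b)\ge1$
for all $j$.
Its margin is $1/\|w\|$.
There are multipliers $\alpha_j\ge0$, positive only on tight constraints, with
\begin{equation}
\label{eqn:kkt}
w=\sum_j\alpha_jy_jx_j,\qquad\sum_j\alpha_jy_j=0,\qquad\sum_j\alpha_j=\|w\|^2.
\end{equation}
If the sample has only one label, the classifier predicts that label.
The probability that this happens and the risk exceeds $\epsilon$ is at most
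$2e^{-\epsilon\ell}$, so this case does not affect our upper bounds.

We use two standard facts.
The Sauer--Shelah lemma says that a family of subsets of an $n$-element set
with VC dimension at most $k$ has at most $\sum_{i\le k}\binom ni$ members.
Vapnik's bound~\cite{Vapnik98,HS01,MN09} says that
\begin{equation}
\label{eqn:vapnik}
\vc_\tau(X)\le1+R^2/\tau^2\qquad\mbox{if $X$ lies in a ball of radius $R$.}
\end{equation}
Taking $K=0$ in~(\ref{eqn:gamma}) gives $\Gamma_\Delta\le1+5R^2/\Delta^2$ for
such sets.
Taking $K$ large gives $\Gamma_\Delta\le n+1$ for finite subsets of $\R^n$.
Thus Theorem~\ref{thm:upper} yields both of the known optimal bounds.

\begin{lemma}[VC dimension and subspaces]
\label{lem:subspace}
\begin{enumerate}
\item[(a)] If $X$ is finite and $\vc_\tau(X)=d$, there is a subspace $V$ with
$\dim V\le2d+2$ and $\dist(x,V)^2\le(4d+4)\tau^2$ for all $x\in X$.
\item[(b)] If $\dim V\le k$ and $\dist(x,V)\le r$ for all $x\in X$, then
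$\vc_\tau(X)\le2k+2+r^2/\tau^2$.
\item[(c)] For every $X$ and $t\ge1$, we have
$\vc_{\tau/t}(X)\le18t^2\,\vc_\tau(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $k=2d+2$.
We may assume that $X$ spans more than $k$ dimensions.
Choose $x_1,\dots,x_k\in X$ spanning a parallelepiped of maximal volume, let
$V$ be their span, and let $r=\max_{x\in X}\dist(x,V)$.
By maximality, each $x_i$ is at distance at least $r$ from the span of the
others.
So the dual basis of $V$ satisfies $\|x_i^*\|\le1/r$.
For random signs $\sigma_i$, the vector $w=\tau\sum_i\sigma_ix_i^*$ has
$\ip w{x_i}=\tau\sigma_i$ and $\E\|w\|^2\le k\tau^2/r^2$.
If $r^2>2k\tau^2$, then $\|w\|\le1$ for at least
$2^{k-1}>\sum_{i\le d}\binom ki$ choices of signs.
Then some $d+1$ points are $\tau$-shattered, a contradiction.

(b) Let $x_1,\dots,x_n$ be $\tau$-shattered, and let $P$ project orthogonally
onto $V$.
Let $\Pi$ be the orthogonal projection of $\R^n$ onto
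$\{\lambda:\sum\lambda_i=0,\ \sum\lambda_iPx_i=0\}$, which has dimension at
least $n-k-1$.
For $\lambda$ in this subspace, labeling the points by the signs of the
$\lambda_i$ gives $\tau\|\lambda\|_1\le\|\sum\lambda_i(x_i-Px_i)\|$.
Take $\lambda=\Pi\sigma$ with $\sigma$ a vector of random signs.
Then $\E\|\lambda\|_1\ge\E\ip\sigma{\Pi\sigma}\ge n-k-1$, and
$\E\|\sum\lambda_i(x_i-Px_i)\|^2\le nr^2$.
Hence $n-k-1\le r\sqrt n/\tau\le n/2+r^2/(2\tau^2)$.

(c) Apply (a) and then (b) to each finite subset of $X$.
\end{proof}

\begin{definition}[Flatness]
Let $d$ be a positive integer.
A family of vectors is \emph{$(d,\tau)$-flat} if all of them are within
distance $\tau\sqrt d$ of one subspace of dimension at most $d$.
\end{definition}

A \emph{$p$-random} subset contains each element independently with probability
$p$.
For weights $\alpha_j$ we write $\alpha(J)=\sum_{j\in J}\alpha_j$.
We put $\varphi(\xi)=|\xi|\,\one[|\xi|\ge1]$.

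\section{Upper bound on the risk}
\label{sxn:upper}

We first state the thinning theorem and deduce Theorem~\ref{thm:upper} from it.
Its proof is in Section~\ref{sxn:thin}, and the supporting lemmas follow.

\begin{theorem}[Thinning]
\label{thm:thin}
There are absolute constants $p_0\in(0,1)$ and $C$ with the following property.
Let $\alpha_1,\dots,\alpha_n>0$ sum to $1$, and let $0\le K\le K'$ be integers.
Suppose that $z_1,\dots,z_n$ are $(d_*,1/t_K)$-flat, are $(d_k,t_k)$-flat for
$K\le k<K'$, and have norm at most $t_{K'}$.
Then, with probability at least $\exp(-C(d_*+\sum_kd_k))$, a $p_0$-random set
$D\subseteq[n]$ satisfies
\begin{equation}
\label{eqn:thin}
\sum_{j\in D}\alpha_j\varphi(\ip v{z_j})
   \le\frac1{50}\Big(\sum_{j=1}^n\alpha_j|\ip v{z_j}|+\|v\|^2\Big)
   \qquad\mbox{for all }v.
\end{equation}
\end{theorem}

\subsection{Counting held-out sets: proof of Theorem~\ref{thm:upper}}

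Fix $\ell+q$ labeled points and an integer $G\ge1$.
Call a set $B$ of $q$ indices \emph{$G$-bad} if the following three conditions
hold.
The other $\ell$ points contain both labels and are separable.
Their value of $\Gamma$, at their own maximum margin, is at most $G$.
Their maximum margin classifier satisfies $y_j(\ip w{x_j}+b)\le0$ for all
$j\in B$.

\begin{lemma}[Number of bad sets]
\label{lem:count}
There are at most $e^{C_1(G+q)}$ $G$-bad sets, where $C_1$ is absolute.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal R$ be the risk.
Let $\mathcal A_G$ be the event that the sample has both labels, is separable,
and has $\Gamma_{\hat\Delta}\le G$.
Draw $q$ further points.
Their indices form a $G$-bad set with probability
$\E[\mathcal R^q\one_{\mathcal A_G}]$.
By exchangeability and Lemma~\ref{lem:count},
$$
\E[\mathcal R^q\one_{\mathcal A_G}]
   \le e^{C_1(G+q)}\binom{\ell+q}q^{-1}\le e^{C_1(G+q)}(q/\ell)^q.
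$$
Take $q=G+\lceil\ln(1/\delta)\rceil$.
By Markov's inequality, the probability that $\mathcal A_G$ holds and
$\mathcal R>e^{2C_1+1}q/\ell$ is at most $e^{-q}\le\delta e^{-G}$.
Since $\Gamma_{\hat\Delta}$ is a positive integer, a union bound over $G\ge1$
finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $D$ be a $p_0$-random subset of $[\ell+q]$.
We first define an event $\mathcal E_B$ for each bad set $B$.

Translate and scale all points so that a point outside $B$ is the origin and
the classifier $(w,b)$ trained outside $B$ has $\|w\|=1$.
Fix multipliers as in~(\ref{eqn:kkt}).
They sum to $1$, and their support $J$ is disjoint from $B$.
Let $\rho=\max_{j\notin B}\|x_j\|$.
Points with opposite labels are at distance at least $2$, so $\rho\ge2$.
Put $z_j=y_j(x_j,\rho)\in\HH\oplus\R$ for $j\in J$.

Write $\vc_\tau$ for the profile of the points outside $B$.
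By Lemma~\ref{lem:subspace}(a), the $z_j$ are $(8\vc_\tau,\tau)$-flat for every
$\tau$.
Let $K$ attain the minimum in~(\ref{eqn:gamma}), and let $k_1$ be the least
$k\ge K$ with $\vc_{t_k}=1$.
Then $\rho<2t_{k_1}$, so $\|z_j\|\le t_{K'}$ for $K'=k_1+2$.
Moreover, $\vc_{1/t_K}+\sum_{K\le k<K'}\vc_{t_k}\le2G+2$.
Let $\mathcal E_B$ be the event that $B\subseteq D$ and that $D\cap J$
satisfies~(\ref{eqn:thin}) for these vectors and weights.
By Theorem~\ref{thm:thin} and independence, it has probability at least
$p_0^q\,e^{-O(G)}$.
It remains to show that these events are pairwise disjoint.

Suppose that $\mathcal E_B$ and $\mathcal E_{B'}$ both hold, and name the sets
so that the classifier of $B'$ has at least as large a margin as that of $B$.
Work in the coordinates chosen for $B$.
Then the classifier $(w',b')$ of $B'$ has $\|w'\|\le1$.
Put
$$
u=w'-w,\qquad v=(u,(b'-b)/\rho),\qquad
f_j=\ip v{z_j}=y_j(\ip{w'}{x_j}+b')-1\quad(j\in J).
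$$
We have $f_j\le-1$ for $j\in B'$, and $f_j\ge0$ otherwise.
Let $Q=\sum_{j\in J\cap B'}\alpha_j|f_j|$.
By~(\ref{eqn:kkt}), $\sum_j\alpha_jf_j=\ip uw\le-\|u\|^2/2$.
Therefore
\begin{equation}
\label{eqn:Q}
\sum_j\alpha_j|f_j|+\tfrac12\|u\|^2\le2Q.
\end{equation}

Next we bound the change of offset.
Applying~(\ref{eqn:thin}) to the vector $(0,1/\rho)$ shows that
$\alpha(D\cap J)\le1/4$.
Since $B'\subseteq D$,
$$
|b'-b|-\rho\|u\|\le\sum_j\alpha_j|f_j|\le2Q\le\tfrac12\big(|b'-b|+\rho\|u\|\big).
$$
Thus $|b'-b|\le3\rho\|u\|$, and $\|v\|^2\le10\|u\|^2$.
Now~(\ref{eqn:thin}) and~(\ref{eqn:Q}) give
$$
Q\le\sum_{j\in D\cap J}\alpha_j\varphi(f_j)
 \le\frac1{50}\Big(\sum_j\alpha_j|f_j|+10\|u\|^2\Big)\le\frac{40}{50}\,Q.
$$
Hence $Q=0$, so $u=0$ and $b'=b$.
A bad set is exactly the set of points on which its classifier errs, so $B=B'$.
\end{proof}

\noindent\textbf{Remark:}
For hyperplanes through the origin, the same proof applies with no translation,
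with $z_j=y_jx_j$ and with $v=u$.
In that case $\Gamma$ is evaluated on the sample together with the origin.

\subsection{Thinning the support vectors: proof of Theorem~\ref{thm:thin}}
\label{sxn:thin}

For the rest of this section, $p=2^{-14}$ and $f_j=f_j(v)=\ip v{z_j}$.
We thin in two rounds.
The first leaves an exceptional set of small weight, and the second leaves one
of small cardinality.

\begin{lemma}[First round]
\label{lem:round1}
Let $s\ge1000$.
Suppose that $(z_j)_{j\in J}$ is $(d,1)$-flat, that $\alpha(J)\le1$, and that
$1/(ds^7)<\alpha_j\le1/(ds^6)$ on $J$.
With probability at least $1-1/s$, a $p$-random set $D\subseteq J$ has a subset
$E$ with $\alpha(E)\le s^{-4}$ and
$$
\sum_{j\in D\setminus E}\alpha_j\varphi(f_j)
   \le256p\sum_{j\in J}\alpha_j|f_j|+\frac{256}s\|v\|^2\qquad\mbox{for all }v.
$$
\end{lemma}

\begin{lemma}[Second round]
\label{lem:round2}
Let $s\ge4$ and $a>0$, and let $d$ be a positive integer.
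Suppose that $a/s<\alpha_j\le a$ on $J$, and that
$\sum_{j\in J}\alpha_j\dist(z_j,V)^2\le d/s^2$ for some subspace $V$ with
$\dim V\le d$.
With probability at least $16^{-d}$, a $p$-random set $D\subseteq J$ has a
subset $E$ with $|E|\le96d$ and
$$
\sum_{j\in D\setminus E}\alpha_j\varphi(f_j)
   \le64p\sum_{j\in J}\alpha_j|f_j|+\frac4s\|v\|^2\qquad\mbox{for all }v.
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Put $s_0=t_K^{1/6}$ and $s_{i+1}=s_i^{7/6}$.
There is an absolute $K_0$ such that $K\ge K_0$ implies
\begin{equation}
\label{eqn:small}
264\sum_{i\ge0}1/s_i\le1/50,
\end{equation}
and in particular $s_0\ge1000$.
We may assume that $K\ge K_0$.
Indeed, the vectors are always $(t_{K_0}^2d_*,1/t_{K_0})$-flat, and $K'$ may be
raised to $K_0$ if it is smaller.

Partition $[n]$ into the sets
$$
F_0=\Big\{\alpha_j>\frac1{d_*}\Big\},\quad
E_{-1}=\Big\{\frac1{d_*t_K}<\alpha_j\le\frac1{d_*}\Big\},\quad
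J_i=\Big\{\frac1{d_*s_i^7}<\alpha_j\le\frac1{d_*s_i^6}\Big\}\quad(i\ge0).
$$
Let $p_0=p^2/2$, and write $D=D_1\cap D_2\cap D_3$.
Here the three sets are independent, $D_1$ and $D_2$ are $p$-random, and $D_3$
is $\frac12$-random.

Apply Lemma~\ref{lem:round1} to each $D_1\cap J_i$, with $d=d_*$ and $s=s_i$.
By~(\ref{eqn:small}), all applications succeed with probability at least $1/2$.
Condition on such a $D_1$, and let $E_i\subseteq J_i$ be the exceptional sets.
If $s_i\ge t_{K'}$, then $E_i$ needs no further treatment, because
$$
\sum_{j\in E_i}\alpha_j\varphi(f_j)\le\sum_{j\in E_i}\alpha_jf_j^2
   \le s_i^{-2}\|v\|^2.
$$

For the other $i\ge0$, let $d(i)=d_*$ if $s_i<t_K$, and let $d(i)=d_k$ if
$t_k\le s_i<t_{k+1}$ with $K\le k<K'$.
The vectors are $(d(i),s_i)$-flat and $\alpha(E_i)\le s_i^{-4}$.
So Lemma~\ref{lem:round2} applies to $E_i$ with $d=d(i)$ and $s=s_i$.
It also applies to $E_{-1}$, with $d=d(-1):=d_*$ and $s=t_K$.
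Since $(7/6)^{12}>6$ and $(7/6)^5>2$,
$$
G:=\sum_id(i)\le13d_*+5\sum_kd_k.
$$
The sets $D_2\cap E_i$ are independent, so these applications all succeed with
probability at least $16^{-G}$.
Their exceptional sets, together with $F_0$, have at most $97G$ elements.
The set $D_3$ avoids all of them with probability at least $2^{-97G}$.

When all this happens, add the inequalities obtained.
The left side of~(\ref{eqn:thin}) is at most
$320p\sum_j\alpha_j|f_j|+264\|v\|^2\sum_{i\ge0}1/s_i$.
Now use $320p\le1/50$ and~(\ref{eqn:small}).
\end{proof}

\subsection{The two rounds: proofs of Lemmas~\ref{lem:round1} and~\ref{lem:round2}}

Both proofs use the following splitting.
Suppose that $\sum_{j\in J}\alpha_j\dist(z_j,V)^2\le\Lambda$, and let
$z_j^\perp$ be the component of $z_j$ orthogonal to $V$.
The operator $\sum_{j\in J}\alpha_jz_j^\perp\otimes z_j^\perp$ has trace at
most $\Lambda$.
Adjoin its top $m$ eigenvectors to $V$, and let $P$ project onto the enlarged
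subspace.
With $g_j=\ip v{Pz_j}$ and $e_j=f_j-g_j$, we have
\begin{equation}
\label{eqn:split}
\sum_{j\in J}\alpha_je_j^2\le(\Lambda/m)\|v\|^2\qquad\mbox{for all }v.
\end{equation}
Both proofs also use Lemma~\ref{lem:exhaust} below, which trades an additive
error for an exceptional set.

\begin{proof}[Proof of Lemma~\ref{lem:round1}]
Use~(\ref{eqn:split}) with $\Lambda=d$ and $m=\lceil ds\rceil$.
Then $P$ has rank $k\le2ds$, and $\sum\alpha_je_j^2\le\|v\|^2/s$.
As $v$ varies, the sets $\{j\in J:g_j>1/2\}$ form a family of VC dimension at
most $k$, since $g$ ranges over a linear space of dimension at most $k$.
Since $|J|\le ds^7$, their number is at most
$$
\sum_{i\le k}\binom{|J|}i\le s^{6k}(1+s^{-6})^{|J|}\le e^{13ds\ln s}.
$$
So there are at most $e^{26ds\ln s}$ sets of the form
$U=\{j\in J:|g_j|>1/2\}$.

Let $a=1/(ds^6)$.
Since $e^\xi\le1+2\xi$ on $[0,1]$, each $U$ satisfies
$\E e^{\alpha(D\cap U)/a}\le e^{2p\alpha(U)/a}$.
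By Markov's inequality and a union bound, with probability at least $1-1/s$
every $U$ satisfies
$$
\alpha(D\cap U)\le2p\,\alpha(U)+27ads\ln s\le2p\,\alpha(U)+s^{-4}/4.
$$
Now $\{|f_j|\ge1\}\subseteq U\cup\{|e_j|\ge\frac14\}$ and
$U\subseteq\{|f_j|\ge\frac14\}\cup\{|e_j|\ge\frac14\}$.
Hence, for all $v$,
$$
\alpha(D\cap\{|f_j|\ge1\})\le N(v)+\frac{s^{-4}}4,\qquad
N(v):=32p\sum_{j\in J}\alpha_j\min(f_j^2,1)+\frac{32}s\|v\|^2.
$$
Lemma~\ref{lem:exhaust} gives a set $E$ with $\alpha(E)\le s^{-4}$ such that
$W(v):=\alpha((D\setminus E)\cap\{|f_j|\ge1\})\le4N(v)$ for all $v$.
Finally,
$$
\sum_{j\in D\setminus E}\alpha_j\varphi(f_j)=W(v)+\int_1^\infty W(v/\xi)\,d\xi.
$$
The claim follows, because $1+\int_1^\infty\xi^{-2}d\xi=2$ and
$$
\min(f^2,1)+\int_1^\infty\min(f^2/\xi^2,1)\,d\xi
   \le\int_0^\infty\min(f^2/\xi^2,1)\,d\xi=2|f|.
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round2}]
Use~(\ref{eqn:split}) with $m=d$.
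Then $P$ has rank at most $2d$, and $\sum\alpha_je_j^2\le\|v\|^2/s^2$.
Let $\theta=1/s\le1/4$ and $\psi(\xi)=(|\xi|-\theta)_+$.
We have
$$
\varphi(f_j)\le2\psi(g_j)+2\psi(e_j),\qquad
\psi(g_j)\le|f_j|+\psi(e_j),\qquad
\psi(e_j)\le se_j^2/4.
$$
Apply Lemma~\ref{lem:volume} below to the vectors $Pz_j$.
With probability at least $2^{-2d-2}\ge16^{-d}$,
$$
\sum_{j\in D}\alpha_j\psi(g_j)\le8p\sum_{j\in J}\alpha_j\psi(g_j)+12da/s
   \qquad\mbox{for all }v.
$$
Combining these inequalities gives
$$
\sum_{j\in D}\alpha_j\varphi(f_j)
   \le16p\sum_{j\in J}\alpha_j|f_j|+\|v\|^2/s+24da/s.
$$
Lemma~\ref{lem:exhaust} gives the claimed inequality with $\alpha(E)\le96da/s$.
Every weight exceeds $a/s$, so $|E|\le96d$.
\end{proof}

\subsection{An exhaustion lemma and a volume lemma}

The first lemma is an exhaustion argument of the kind used in Nikishin's
factorization theorem~\cite{Nik70}.

\begin{lemma}[Removing an additive error]
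\label{lem:exhaust}
Let $\chi(\xi)$ be either $\varphi(\xi)$ or $\one[|\xi|\ge1]$.
Let $N(v)$ be a nonnegative linear combination of the functions $|f_j(v)|$,
$\min(f_j(v)^2,1)$ and $\|v\|^2$.
Suppose that $\sum_{j\in D}\alpha_j\chi(f_j(v))\le N(v)+\epsilon$ for all $v$.
Then there is $E\subseteq D$ with $\alpha(E)\le4\epsilon$ and
$\sum_{j\in D\setminus E}\alpha_j\chi(f_j(v))\le4N(v)$ for all $v$.
\end{lemma}

\begin{proof}
Start with $E=\emptyset$.
As long as some vector $v_i$ has
$Q_i:=\sum_{j\in D\setminus E}\alpha_j\chi(f_j(v_i))>4N(v_i)$, add to $E$ the
nonempty set $S_i=\{j\in D\setminus E:|f_j(v_i)|\ge1\}$.
The process stops, and then $\alpha(E)\le\sum_iQ_i$.

Let $v=\sum_i\sigma_iv_i$ with random signs.
The triangle inequality, Jensen's inequality and orthogonality, applied to the
three kinds of term, give $\E N(v)\le\sum_iN(v_i)$.
For $j\in S_i$, whatever the other signs are, at least one value of $\sigma_i$
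makes $|f_j(v)|\ge|f_j(v_i)|$.
The sets $S_i$ are disjoint, so
$$
\tfrac12\sum_iQ_i\le\E\sum_{j\in D}\alpha_j\chi(f_j(v))
   \le\tfrac14\sum_iQ_i+\epsilon.
$$
Thus $\sum_iQ_i\le4\epsilon$.
\end{proof}

The second lemma adapts the Minkowski subtraction argument of Reis and
Rothvoss~\cite{RR26}, who treat the case $\theta=0$.
We handle the threshold by adding a coordinate and weighting the volume
exponentially in it.

\begin{lemma}[Thinning in finite dimension]
\label{lem:volume}
Let $\zeta_1,\dots,\zeta_n\in\R^k$, $0<\alpha_j\le a$, $\theta>0$ and
$\psi(\xi)=(|\xi|-\theta)_+$.
With probability at least $2^{-k-2}$, a $p$-random set $D\subseteq[n]$
satisfies
$$
\sum_{j\in D}\alpha_j\psi(\ip x{\zeta_j})
   \le8p\sum_{j=1}^n\alpha_j\psi(\ip x{\zeta_j})+3(k+2)a\theta
   \qquad\mbox{for all }x\in\R^k.
$$
\end{lemma}

\begin{proof}
We may assume that the $\zeta_j$ span $\R^k$.
Let $M=1/(4p)$, which is an integer, and let $\beta=1/(Ma\theta)$.
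Let $\nu$ be the measure on $\R^{k+1}$ with density $e^{\beta y_{k+1}}$.
Put $u_j=\alpha_j(\zeta_j,-\theta)$, and let $\KK_0$ be the Minkowski sum of
the segments $[0,u_j]$ and the ray $\{0\}\times(-\infty,0]$.
Then $0<\nu(\KK_0)<\infty$.
Define convex sets
$$
\KK_j=\KK_{j-1}+[0,u_j]\quad\mbox{if }j\notin D,\qquad
\KK_j=\KK_{j-1}\cap(\KK_{j-1}-Mu_j)\quad\mbox{if }j\in D.
$$
In the second case $\KK_j+M[0,u_j]\subseteq\KK_{j-1}$.
By induction,
\begin{equation}
\label{eqn:incl}
\KK_n+M\sum_{j\in D}[0,u_j]\subseteq\KK_0+\sum_{j\notin D}[0,u_j]\subseteq2\KK_0.
\end{equation}

We claim that $\nu(\KK_j)$ is a submartingale.
On a line $\xi\mapsto y+\xi u_j$, the density is proportional to
$e^{-\gamma\xi}$, where $\gamma=\beta\alpha_j\theta\le1/M$.
The line meets $\KK_{j-1}$ in an interval.
If this interval is empty or unbounded above, neither operation changes it.
Otherwise let $\xi_1$ be its right endpoint.
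The first operation adds $(\xi_1,\xi_1+1]$, and the second removes at most
$(\xi_1-M,\xi_1]$.
The loss is therefore at most $eM$ times the gain.
Since $p\,eM=e/4\le1-p$, the claim follows by integrating over lines.
Hence $\E\nu(\KK_n)\ge\nu(\KK_0)$.

Since $y_{k+1}\le0$ on $\KK_0$, we have $\nu(2\KK_0)\le2^{k+1}\nu(\KK_0)$.
For $h=2(k+2)(\ln2)/\beta$,
$$
\nu(2\KK_0\cap\{y_{k+1}<-h\})
   \le e^{-\beta h/2}\int_{2\KK_0}e^{\beta y_{k+1}/2}\,dy=\tfrac12\nu(\KK_0).
$$
So, with probability at least $2^{-k-2}$, the set $\KK_n$ contains a point $y$
with $y_{k+1}\ge-h$.
Maximize the functional $\ip\cdot{(x,1)}$ over $y+M\sum_{j\in D}[0,u_j]$ and
over $2\KK_0$.
By~(\ref{eqn:incl}),
$$
\ip y{(x,1)}+M\sum_{j\in D}\alpha_j(\ip x{\zeta_j}-\theta)_+
   \le2\sum_{j=1}^n\alpha_j(\ip x{\zeta_j}-\theta)_+.
$$
Add the inequalities for $x$ and $-x$, divide by $M$, and use
$2h/M\le3(k+2)a\theta$.
\end{proof}

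\section{Lower bound on the risk}
\label{sxn:lower}

Put $T_k=t_{6k+5}$, so that $T_0=2^{32}$ and $T_{k+1}=T_k^{64}$.
The basic object is a binary tree of points.
The sample selects a path in the tree, and the classifier errs on every point
of that path that was not sampled.

\begin{lemma}[Tree]
\label{lem:tree}
Let $k_1<\dots<k_L$ be nonnegative integers, called \emph{levels}.
There is a set $Z\subset\R^3\oplus\R^{2L}$ consisting of an \emph{anchor} and,
for each binary string of length less than $L$, a \emph{pin} and a \emph{coin},
with the following properties.
\begin{enumerate}
\item[(i)] Some $u^*$ of norm $\sqrt2$ has $\ip{u^*}z\ge1$ for all $z\in Z$.
\item[(ii)] The anchor is a unit vector in $\R^3$.
The pin and the coin of a string of length $h-1$ have norm at most
$T_{k_h}^{21}$.
Their components in $\R^{2L}$ are $T_{k_h}^{-1}$ times the $(2h-1)$th and the
$(2h)$th basis vector, respectively.
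\item[(iii)] Let $S\subseteq Z$ contain the anchor and all pins.
Define $\nu\in\{0,1\}^L$ recursively by setting $\nu_h=1$ exactly when the coin
of $\nu_1\cdots\nu_{h-1}$ is in $S$.
Let $u$ be the shortest vector with $\ip uz\ge1$ on $S$.
Whenever $\nu_h=0$, the coin $z$ of $\nu_1\cdots\nu_{h-1}$ has $\ip uz<0$.
\end{enumerate}
\end{lemma}

\subsection{Fitting trees under a profile: proof of Theorem~\ref{thm:lower}}

\begin{proof}
Assume that $\Delta=1$ and $0\in X$.
Write $\vc_\tau=\vc_\tau(X)$ and $m=\vc_1$.

\emph{Choice of levels.}
A tree that uses level $k$ needs three long directions, which its levels share,
and two short directions for that level alone.
We allocate these greedily, setting
$$
m_k=\min\Big\{\vc_{T_{k+1}}-1,\ \ \vc_{1/T_k}-\sum_{j<k}m_j\Big\}\qquad(k\ge0).
$$
Then $0\le m_k<m$, and $m_k=0$ for large $k$.
Let $\Sigma=\sum_km_k$.
If $m_k<\vc_{T_{k+1}}-1$ for some $k$, let $K$ be the last such index; then
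$\vc_{1/T_K}=\sum_{j\le K}m_j$.
Otherwise let $K=0$; then $\vc_{1/T_0}=O(m)$ by Lemma~\ref{lem:subspace}(c).
In both cases $m_k=\vc_{T_{k+1}}-1$ for $k>K$.
Using the index $6K+5$ in~(\ref{eqn:gamma}), we get
\begin{equation}
\label{eqn:flow}
\Gamma_1(X)\le\vc_{1/T_K}+12m+6\sum_{k>K}m_k=O(m+\Sigma).
\end{equation}
If $\Sigma=0$, take $X'=X$ and use~(\ref{eqn:opt}) and
Theorem~\ref{thm:upper}.
So assume that $\Sigma>0$.

For $1\le i\le\max_km_k$, let $Z_i$ be the tree with levels $\{k:m_k\ge i\}$.
Let $L_i$ be its number of levels and $k(i)$ its largest level.
Then $\sum_iL_i=\Sigma$.
Put $c_i=1/m+2^{-k(i)}/m_{k(i)}$.
At most $m_k$ trees have $k(i)=k$, so $\sum_ic_i\le3$.
Place the trees in mutually orthogonal subspaces, and let
$$
Y=\{0\}\cup\bigcup_i5c_i^{-1/2}Z_i,\qquad X'=X\cup Y.
$$

\emph{The profile of $X'$.}
With $k=k(i)$, a point of the $i$th scaled tree has squared norm at most
$25\cdot2^km_kT_k^{42}\le m_kT_{k+1}^2$.
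By~(\ref{eqn:vapnik}) this is at most $(\diam X)^2$, so
$\diam X'\le2\,\diam X$.
A short coordinate of level $j$ has square at most $25m/T_j^2$.

Fix $\tau>0$.
Let $V$ be spanned by the long directions of the trees with
$T_{k(i)+1}\ge\tau$, and by the short directions of the levels $j$ with
$1/T_j\ge\tau$.
Such a tree has $i\le m_{k(i)}\le\vc_\tau$, and the $m_j$ of such levels sum to
at most $\vc_\tau$.
Hence $\dim V\le5\vc_\tau$.

For $y\in Y$, the ratio $\dist(y,V)^2/\tau^2$ has at most two contributions.
The long directions contribute only if $T_{k+1}<\tau$.
They then contribute at most $m_kT_{k+1}^2/\tau^2\le18\vc_\tau$, by
Lemma~\ref{lem:subspace}(c).
The short coordinate contributes only if $T_j\tau>1$, and then at most
$25m/(T_j\tau)^2$.
This is at most $25\vc_\tau$ if $\tau\le1$, and at most
$m/\tau^2\le18\vc_\tau$ if $\tau>1$.
Lemma~\ref{lem:subspace}(b) gives $\vc_\tau(Y)\le55\vc_\tau$, and so
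$\vc_\tau(X')\le56\vc_\tau$.

By the bound on the diameter, only $O(1)$ indices $k$ have
$\vc_{t_k}(X)=1<\vc_{t_k}(X')$.
Thus $\Gamma_1(X')=O(\Gamma_1(X))$, and Theorem~\ref{thm:upper} gives the upper
bound on $\emm(X',1)$.

\emph{The distribution.}
Label the origin $-1$ and the rest of $Y$ by $+1$.
The classifier $w=\frac25\sum_ic_i^{1/2}u_i^*$, $b=-1$ has $\|w\|\le1$ and
separates $Y$ with margin at least $1$.
Let $\ell\ge\sum_i2^{L_i+1}(L_i+6)$.
Give each coin mass $1/\ell$.
Give the anchor and each pin of the $i$th tree mass $(L_i+5)/\ell$.
Give the origin the remaining mass, which is at least $1/2$.

Suppose that the sample contains the origin and another point.
Then the maximum margin classifier is $(2u,-1)$, where $u$ is the shortest
vector with $\ip ux\ge1$ on the positive examples.
This problem splits over the orthogonal trees.
The probability that the origin, or the anchor or some pin of the $i$th tree,
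is missing from the sample is at most $2^{-\ell}+2^{L_i}e^{-L_i-5}\le1/50$.

Follow the path of Lemma~\ref{lem:tree}(iii) in the $i$th tree, revealing at
each step which sample positions hold the current coin.
Given the past, the unrevealed positions are independent, and each holds the
next coin with probability at most $2/\ell$.
So that coin is absent with probability at least $(1-2/\ell)^\ell\ge1/10$.

Let $N\le\Sigma$ be the number of coins on these paths that are misclassified.
By Lemma~\ref{lem:tree}(iii),
$\E N\ge(\frac1{10}-\frac1{50})\Sigma=\frac2{25}\Sigma$.
Hence $N\ge\Sigma/25$ with probability at least $1/25$, and
$\emm(X',1)\ge\Sigma/(25\ell)$.
Also $\emm(X',1)\ge\eopt(X,1)=\Omega((m+\ln(1/\delta))/\ell)$.
Combining these with~(\ref{eqn:flow}) proves the lower bound.
\end{proof}

\noindent\textbf{Remark:}
A single tree with $L$ levels needs only $\ell\ge2^{L+1}(L+6)$.
So on the product of $\R^3$ and a ball of constant radius, with constant margin
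and hence $\vc_\Delta=O(1)$, the risk can be as large as
$\Omega((\ln\ell)/\ell)$.

\subsection{Construction of the tree: proof of Lemma~\ref{lem:tree}}

A point with a coordinate of its own acts on the remaining coordinates as a
quadratic penalty, as in~\cite{FS99}.
We therefore first build a family of least squares problems in the plane.

\begin{proof}
Fix a unit vector $a^*\in\R^2$.
A \emph{system of depth $h$} is a finite family of affine functions $g$ on
$\R^2$ with weights $\omega_g\ge1$, together with disjoint subfamilies $A_\nu$
and $M_\nu$ for each $\nu\in\{0,1\}^h$.
Let
$$
a_\nu=\arg\min_x\Big\{\|x\|^2+\sum_{g\in A_\nu}\omega_g(1-g(x))^2\Big\},\qquad
H_\nu=I+\sum_{g\in A_\nu}\omega_g\nabla g\nabla g^{\top}.
$$
Call the system \emph{$T$-regular} if the following hold for all $g$ and $\nu$.
\begin{enumerate}
\item[(a)] $g(a^*)\ge1$, $1\le\|\nabla g\|\le T$, and
$1+\sum_{g\in A_\nu}\omega_g\|\nabla g\|^2\le T$.
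\item[(b)] $g(a_\nu)\le1-1/T$ if $g\in A_\nu$, $g(a_\nu)\le-1/T$ if
$g\in M_\nu$, and $g(a_\nu)\ge1+1/T$ otherwise.
\item[(c)] $\|a_\nu\|\le1-1/T$ and
$\sum_{g\in A_\nu}\omega_g(1-g(a_\nu))\le1-1/T$.
\item[(d)] Some unit vector $n_\nu$ has $\ip{n_\nu}{x-a_\nu}\ge1/T$ for $x=a^*$
and for all $x=a_\mu$ with $\mu\ne\nu$.
\end{enumerate}
These conditions weaken as $T$ grows.
The empty system of depth $0$ satisfies them for all $T\ge1$.

\emph{Adding a level.}
Let $T\ge2^{32}$.
We extend a $T$-regular system to a $T^{43}$-regular system of depth one
greater, using new functions of weight $\omega=T^2$.

We use the following update formula.
Suppose that $a$ minimizes a quadratic with Hessian $2H$, where $H\succeq I$,
and that we add the term $\omega(1-g)^2$.
Put $\gamma=1-g(a)>0$ and $\eta=\nabla g^{\top}H^{-1}\nabla g$.
The minimizer moves by $\frac{\omega\gamma}{1+\omega\eta}H^{-1}\nabla g$, which
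has length at most $\gamma/\sqrt\eta$.
At the new minimizer, $1-g=\gamma/(1+\omega\eta)$, and so
$\omega(1-g)\le\gamma/\eta$.

Fix $\nu$, and write $a,H,n$ for $a_\nu,H_\nu,n_\nu$.
The pin of $\nu$ is the function
$$
\pi(x)=T^5\ip n{x-a}.
$$
Adding it moves the minimizer to a point $a'$ and changes $H$ to
$H'=H+T^{12}nn^{\top}$.
Here $\gamma=1$ and $T^9\le\eta\le T^{10}$, so
$$
\|a'-a\|\le T^{-9/2},\qquad1-\pi(a')\ge T^{-12}/2,\qquad
\omega(1-\pi(a'))\le T^{-9}.
$$

Let $n_\perp$ be a unit vector orthogonal to $n$, and put
$n_\pm=n\pm n_\perp/(8T)$.
Write $\ip xy_*=x^{\top}H'^{-1}y$.
Since $n_\perp^{\top}H'n_\perp\le T$, we have
$r:=\|n_\perp\|_*/(8T)\ge T^{-3/2}/8$.
Since $H'\succeq T^{12}nn^{\top}$, we have $\|n\|_*\le T^{-6}\le r/2$.
Therefore
\begin{equation}
\label{eqn:angle}
r/2\le\|n_+\|_*\le3r/2,\qquad
\ip{n_-}{n_+}_*=\|n\|_*^2-r^2\le-\|n_+\|_*^2/3.
\end{equation}
The coin of $\nu$ is the function
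$$
c(x)=-1+T^{20}\ip{n_+}{x-a'}.
$$
Adding it moves the minimizer from $a'$ to a point $a''$.
Now $\gamma=2$ and $T^{36}\le\eta\le2T^{40}$, so
$$
\|a''-a'\|\le2T^{-18},\qquad1-c(a'')\ge T^{-43},\qquad
\omega(1-c(a''))\le2T^{-36}.
$$
Moreover, $a''-a'=\lambda T^{-20}H'^{-1}n_+/\|n_+\|_*^2$, where
$\lambda=2\omega\eta/(1+\omega\eta)\ge1$.
By~(\ref{eqn:angle}),
\begin{equation}
\label{eqn:siblings}
\ip{n_+}{a''-a'}\ge T^{-20},\qquad\ip{n_-}{a'-a''}\ge T^{-20}/3.
\end{equation}

Do this for every $\nu$, and define
$$
A_{\nu0}=A_\nu\cup\{\pi\},\quad M_{\nu0}=M_\nu\cup\{c\},\qquad
A_{\nu1}=A_\nu\cup\{\pi,c\},\quad M_{\nu1}=M_\nu.
$$
Thus $a_{\nu0}=a'$ and $a_{\nu1}=a''$, and both are within $T^{-4}$ of $a$.

We check the four conditions with $T^{43}$ in place of $T$.
By (a), moving from $a$ to $a'$ or $a''$ changes each old function, and the old
sum in (c), by at most $T^{-3}$.
Moving from $a'$ to $a''$ changes $\pi$ by at most $2T^{-13}$.
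So $1-\pi(a'')\ge T^{-12}/4$, and the new terms of the sum in (c) total at most
$T^{-8}$.
Since also $c(a')=-1$, this proves (c).
It proves (b) as well, except for the pins and coins of other strings.

Now let $x$ be $a^*$, $a_{\mu0}$ or $a_{\mu1}$, where $\mu\ne\nu$.
For $y\in\{a,a',a''\}$ and $\tilde n\in\{n,n_+,n_-\}$, the old condition (d)
and the bound $\|x-y\|\le2$ give
$$
\ip{\tilde n}{x-y}\ge\frac1T-2T^{-4}-\frac1{4T}\ge\frac1{2T}.
$$
Hence $\pi(x)\ge2$ and $c(x)\ge2$.
This completes (b) and gives the first part of (a).
The rest of (a) holds because $T+T^{12}+2T^{42}\le T^{43}$.
Together with~(\ref{eqn:siblings}), the last display also gives (d), with
$n_{\nu0}=n_+/\|n_+\|$ and $n_{\nu1}=n_-/\|n_-\|$.

\emph{From functions to points.}
Apply this step with $T=T_{k_1},\dots,T_{k_L}$ in turn, which is possible since
$T_{k+1}\ge T_k^{43}$.
If $g$ is a pin or a coin added in the $h$th step, let $e_g$ be the $(2h-1)$th
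or the $(2h)$th basis vector of $\R^{2L}$, respectively.
Let $Z\subset\R\oplus\R^2\oplus\R^{2L}$ consist of the anchor $z_*=(1,0,0)$ and
the points
$$
z_g=(g(0),\nabla g,\omega_g^{-1/2}e_g).
$$
These points are distinct, by (b).
Property (ii) is immediate, and (i) holds with $u^*=(1,a^*,0)$.

For (iii), note that $S$ contains the points of $A_\nu$ and none of the points
of $M_\nu$.
Put $r_g=1-g(a_\nu)>0$ for $g\in A_\nu$, and
$$
u=\Big(1,\ a_\nu,\ \sum_{g\in A_\nu}\omega_g^{1/2}r_ge_g\Big).
$$
The vectors $e_g$ with $g\in A_\nu\cup M_\nu$ are distinct.
Hence $\ip u{z_g}=1$ on $A_\nu$, and $\ip u{z_g}=g(a_\nu)<0$ on $M_\nu$.
For all other $g$, we have $\ip u{z_g}\ge g(a_\nu)\ge1$.
Also $\ip u{z_*}=1$, so $u$ is feasible for $S$.

The definition of $a_\nu$ gives $a_\nu=\sum_{g\in A_\nu}\omega_gr_g\nabla g$.
Thus $u=\alpha_*z_*+\sum_{g\in A_\nu}\omega_gr_gz_g$ for some real $\alpha_*$.
Taking the inner product with $u$ gives
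$\alpha_*+\sum_{g\in A_\nu}\omega_gr_g=\|u\|^2\ge1$, so $\alpha_*\ge0$ by (c).
A feasible vector that is a nonnegative combination of its tight constraint
vectors is the shortest feasible vector.
This proves (iii).
\end{proof}

\section{Consequences for particular kernels}
\label{sxn:apps}

\subsection{Arbitrary kernels: proof of Corollary~\ref{cor:loglog}}

\begin{proof}
Let $L$ be the number of $k\ge0$ with $t_k^2\le R^2/(d\Delta^2)$.
Then $L+1$ has the order of the double logarithm in the statement.
Take $K=0$ in~(\ref{eqn:gamma}).
By Lemma~\ref{lem:subspace}(c) and~(\ref{eqn:vapnik}),
$$
\Gamma_\Delta(X)\le72d+\sum_{k\ge0}\min\{d,R^2/(t_k\Delta)^2\}=O(d(L+1)).
$$
Now use Theorem~\ref{thm:upper} and~(\ref{eqn:opt}).

For the converse, let $X\subset\R^d\oplus\ell_2$ be the union of the ball of
radius $R$ in $\R^d$ and the ball of radius $\Delta\sqrt d$ in $\ell_2$.
Any $m$ orthogonal vectors of norm $r$ are $(r/\sqrt m)$-shattered.
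So $\vc_{\Delta/t_K}(X)\ge t_K^2d\ge(K+1)d$, and $\vc_{t_k\Delta}(X)\ge d$ for
$k<L$.
Hence $\Gamma_\Delta(X)\ge(d-1)(L+1)$.
On the other hand, $d\le\vc_\Delta(X)\le3d+2$, the upper bound by
Lemma~\ref{lem:subspace}(b).
The set $X'$ of Theorem~\ref{thm:lower} has the required properties.
\end{proof}

\subsection{Log-concave profiles: proof of Corollary~\ref{cor:concave}}

\begin{proof}
It suffices to show that $\Gamma_\Delta=O(A^2\vc_\Delta)$.
Put $\xi=\ln(1/\Delta)$ and $h_k=\ln t_k=2^k\ln2$.
If $F$ never exceeds $F(\xi)+1$, take $K$ so large that the sum
in~(\ref{eqn:gamma}) vanishes.

Otherwise, let $K\ge0$ be least with $F(\xi+h_{K+1})>F(\xi)+1$.
Then $\vc_{\Delta/t_K}=O(A^2\vc_\Delta)$, by minimality if $K\ge1$ and by
Lemma~\ref{lem:subspace}(c) if $K=0$.
For each nonzero term of the sum, concavity gives
$F(\xi-h_k)\le F(\xi)-h_k/h_{K+1}$.
The sum is therefore at most
$A^2\vc_\Delta\sum_{k\ge K}\exp(-2^{k-K-1})=O(A^2\vc_\Delta)$.
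\end{proof}

\subsection{Heavy-tailed data: proof of Theorem~\ref{thm:heavy}}

\begin{proof}
Let $\tau\le1$ and $k=\min\{n,\lceil\tau^{-1/a}\rceil\}$.
The squared distance of a point of $X$ from the span of the first $k$
coordinates is $0$ if $k=n$.
Otherwise it is at most $k^{1-2a}/(2a-1)\le k\tau^2/(2a-1)$.
So $\vc_\tau(X)=O_a(k)$ by Lemma~\ref{lem:subspace}(b).

Conversely, let $m$ be the largest power of two not exceeding
$\min\{n,\tau^{-1/a}\}$.
The rows of an $m\times m$ Hadamard matrix, multiplied by $m^{-a}$, lie in $X$.
They are orthogonal with norm $m^{1/2-a}$, so they are $\tau$-shattered.

Thus $\vc_\tau(X)$ has order $\min\{n,\tau^{-1/a}\}$.
This remains true for $1<\tau\le\frac12\diam X=O_a(1)$.
Apply Corollary~\ref{cor:concave} with $F(\xi)=\min\{\ln n,\xi/a\}$, and
then~(\ref{eqn:opt}).
\end{proof}

\subsection{Spectral kernels: proof of Theorem~\ref{thm:spectral}}

\begin{proof}
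Let $V_m$ be the span of the first $m$ coordinates.
A random feature vector $x$ has $\E\,\dist(x,V_m)^2\le A(m+1)^{-\beta}$.
Put $\tau_0=\Delta/2$ and $\tau_j=t_{j-1}\Delta$ for $j\ge1$, and let
$m_j=(A\ell/\tau_j^2)^{1/(2+\beta)}$.
Call $x$ a \emph{$j$-outlier} if
$\dist(x,V_{\lfloor m_j\rfloor})^2>m_j\tau_j^2$.
By Markov's inequality, this has probability at most $m_j/\ell$.

The points that are not $j$-outliers satisfy $\vc_{\tau_j}\le1+4m_j$.
This follows from Lemma~\ref{lem:subspace}(b) if $m_j\ge1$, and
from~(\ref{eqn:vapnik}) if $m_j<1$.
Let $N(x)$ be the number of $j$ for which $x$ is a $j$-outlier.
Taking $K=0$ in~(\ref{eqn:gamma}) gives
$$
\Gamma_\Delta(\{x_1,\dots,x_\ell\})\le1+4\sum_jm_j+\sum_{i=1}^\ell N(x_i).
$$
The $m_j$ decay doubly exponentially, so $\sum_je^{j+1}m_j=O_\beta(m_0)$.
Since $e^{N(x)}\le1+\sum_je^{j+1}\one[x\mbox{ is a $j$-outlier}]$, we get
$\E\exp(\sum_iN(x_i))\le\exp(O_\beta(m_0))$.
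Hence, with probability at least $1-\delta/2$, the sample has
$\Gamma_\Delta=O_\beta(m_0+\ln(1/\delta))$.
Apply Theorem~\ref{thm:upper} with $\delta/2$ in place of $\delta$.
\end{proof}

\section{Discussion}
\label{sxn:discussion}

We compare the results and methods with the closest earlier work.
\begin{itemize}
\item
Burges~\cite{Burges98} pointed out that structural risk minimization with
gap-tolerant classifiers does not by itself justify the maximum margin rule.
Shawe-Taylor \emph{et al.}~\cite{SBWA98} gave bounds through the fat-shattering
dimension, and Antos \emph{et al.}~\cite{AKLL02} used its value on the sample.
These bounds hold for all classifiers with a large margin and carry logarithmic
factors in $\ell$.
Theorem~\ref{thm:upper} concerns only the maximizer and uses its optimality
conditions.
\item
The bound of~\cite{BHMZ20} rests on stable compression, and that of~\cite{HK26}
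on an entropy induction that uses the radius of the data.
We take the reduction to counting held-out sets from~\cite{HK26}.
Our count instead uses disjoint random events, as in the set-pair inequalities
of Bollob\'as and Tuza~\cite{Bol65,Tuza87}.
The remark in Section~\ref{sxn:lower} shows that the two known bounds do not
simply add on the product of $\R^n$ and a ball.
\item
Flatness is a worst-case version of the margin-adapted dimension of Sabato,
Srebro and Tishby~\cite{SST13}.
They prove distribution-specific bounds for margin error minimization, which
are not tight in the accuracy parameter.
The use of the Sauer--Shelah lemma in Lemma~\ref{lem:subspace}(a) follows
Elton~\cite{Elton83}.
\item
The volume argument of~\cite{RR26} is what lets Lemma~\ref{lem:round2} cost
$e^{-O(d)}$ with no factor $\ln d$ in the exponent.
A related double logarithm appears in lower bounds on sensitivities for the
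Huber loss~\cite{MMWY22}.
\end{itemize}

\section{Conclusion}
\label{sxn:conclusion}

The best achievable risk with margin $\Delta$ depends on one value of the
gap-tolerant profile.
The best guarantee that the profile gives for the maximum margin classifier is
$\Gamma_\Delta$, which involves the profile at doubly exponentially spaced
scales.
The two agree for log-concave profiles, and they differ by at most a double
logarithm for every bounded kernel.

Theorem~\ref{thm:lower} concerns the worst set with a given profile, up to
constants, and an individual set may behave better.
We have not optimized the constants, which are large.
We leave open the corresponding questions for nonseparable data and for the
Banach space margins considered in~\cite{MN09}.

\end{document}
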